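\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{square}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}

\def \bE {\mathbb{E}}
\def \bP {\mathbb{P}}
\def \bR {\mathbb{R}}
\def \bS {\mathbb{S}}
\def \cE {\mathcal{E}}
\def \cG {\mathcal{G}}
\def \cH {\mathcal{H}}
\def \cL {\mathcal{L}}
\def \cM {\mathcal{M}}
\def \cP {\mathcal{P}}
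\def \cR {\mathcal{R}}
\def \cX {\mathcal{X}}
\def \one {\mathbf{1}}
\def \cl {\overline{\Omega}}

\begin{document}
\title{Kernel interpolation outside the support of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fixed dimension, minimum-norm interpolation of noisy labels with a Sobolev kernel is inconsistent on the support of the inputs. We ask what happens outside the support. For a Mat\'ern kernel of smoothness $a$ and $n$ random inputs from a Lipschitz domain with connected exterior in dimension $d\ge 2$, we prove that the squared error at every exterior point is at least of order $n^{(2a-1)/d}$, and that this order is exact when $a<1$. Hence the interpolant is consistent outside the support if and only if $a<1/2$, whatever the dimension and the shape of the domain. The Laplace kernel and the ReLU neural tangent kernel lie exactly on the threshold, where the error neither vanishes nor diverges.
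\end{abstract}

\section{Introduction}

An estimator that fits noisy labels exactly can still predict well when the inputs are high dimensional \citep{bartlett2020benign,liang2020just}. For the usual kernels in a fixed dimension, the known results point the other way. To describe them, let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from a distribution $P$ on $\cX\times\bR$, with input marginal $\nu$ and regression function $f_P^*$. Given a kernel $K$ with reproducing kernel Hilbert space (RKHS) $\cH$, the kernel interpolant is
\begin{equation}\label{interpolation}
\widehat f_n=\argmin\big\{\|f\|_\cH:\ f\in\cH,\ f(x_i)=y_i \mbox{ for } 1\le i\le n\big\}.
\end{equation}
Its inconsistency in $L^2(\nu)$ was proved by \citet{rakhlin2019consistency} for the Laplace kernel in odd dimensions, and by \citet{buchholz2022kernel} and \citet{haas2023mind} for other Sobolev kernels. \citet{karhadkar2026harmful} treated interpolants of nearly minimal norm in $W^{k,p}$, and \citet{li2024kernel} derived lower bounds from spectral assumptions. \citet{yang2025sobolev} measured the error in the power spaces $[\cH]_\nu^\gamma$ between $L^2(\nu)$ and $\cH$. The bounds obtained there are governed by the difference $\alpha^*-1/\beta\ge0$, where $\alpha^*$ is the embedding index and $\beta$ is the decay exponent of the eigenvalues. For Sobolev kernels, they show that the error diverges for every $\gamma\in(0,1)$.

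All these norms see only the $\nu$-equivalence class of $\widehat f_n$. But $\widehat f_n$ is a function on all of $\cX$, and it also makes predictions at points $z$ outside the support of $\nu$. Without noise, these predictions converge to $f^\circ(z)$, where $f^\circ$ is the extension of $f_P^*$ of least norm in $\cH$. We ask whether the inconsistency caused by noise spreads from the support to such points.

The answer depends only on the smoothness of the kernel. Suppose that $K$ is a Mat\'ern kernel of smoothness $a>0$, so that $\cH=H^s(\bR^d)$ with $s=d/2+a$, and that $\nu$ lives on a Lipschitz domain $\Omega$ with connected exterior. We prove that the squared error at each $z\notin\cl$ is at least of order
\[
n^{(2a-1)/d}.
\]
This order is attained when $a<1$, and it is attained up to logarithms when $a<d/2$. A kernel rougher than the Laplace kernel is therefore inconsistent where the data are, and consistent where there are none. In that case the interpolant even converges together with all its derivatives away from $\cl$. For a kernel smoother than the Laplace kernel, the error diverges at every exterior point. For the Laplace kernel itself, and for the ReLU neural tangent kernel, it stays of order one. The exponent can be written as $\beta(\alpha(z)-1/\beta)$, where $\alpha(z)$ is a pointwise version of the embedding index. Thus the difference that appears in \citet{yang2025sobolev} also decides the behavior off the support, where it can take either sign.

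To our knowledge, neither side of this threshold was known. \citet{mallinar2024minimum} showed that a change of the test distribution can help or harm interpolation in high-dimensional linear models, under assumptions on the features that do not cover our kernels. \citet{canatar2021out} studied such changes for kernel regression by the replica method. \citet{pauwels2018relating} showed that the leverage score of an exterior point is of order $1/\lambda$ at regularization level $\lambda$. Our problem turns on the next term of this score, whose order we determine.

Several of our tools have earlier sources. The upper bound in Lemma \ref{boundary} is a gain of half a derivative at a Lipschitz boundary. Its proof follows the idea, due to \citet{savare1998regularity} and developed for fractional operators by \citet{borthagaray2023besov}, of comparing a minimizer with its shifts. A related half-order effect limits noise-free spline interpolation \citep{johnson1998bound}. The proof of Lemma \ref{bias} adapts the local sampling radius of \citet{krieg2022recovery}. Bump functions at the nearest-neighbor scale were used by \citet{rakhlin2019consistency}, and lower bounds through a ridge problem by \citet{li2024kernel} and \citet{yang2025sobolev}. The main additional steps here are a symmetry argument showing that the boundary effect is present at every exterior point, and a bound on the interpolation weights without logarithmic loss, which the case $a=1/2$ requires.

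Section \ref{sec: preliminaries} fixes the setting. Section \ref{sec: main results} states three lemmas and deduces the main theorem from them, and Section \ref{sec: proofs} proves the lemmas. Standard facts are collected in the Appendix.

\section{Preliminaries}\label{sec: preliminaries}

Let $d\ge2$. The input space $\cX$ is either $\bR^d$ or an open hemisphere of $\bS^d$, and $\theta(x,x')$ is its Euclidean or geodesic distance. We identify the hemisphere with the open unit ball of $\bR^d$ by stereographic projection. Lebesgue measure, Sobolev spaces, the norm $|\cdot|$ and the open balls $B(x,r)$ always refer to the coordinates in $\bR^d$.

\begin{assumption}[Design]\label{ass design}
There is a bounded Lipschitz domain $\Omega$ such that $\cl\subseteq\cX$ and $\cX\setminus\cl$ is connected. The measure $\nu$ has a density $\rho$ which vanishes outside $\Omega$ and lies between two positive constants on $\Omega$.
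\end{assumption}

\begin{assumption}[Kernel]\label{ass kernel}
There is an $a>0$ such that the following hold with $s=d/2+a$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item $K(x,x')$ is a bounded continuous function of $\theta(x,x')$, and no function $K_z:=K(\cdot,z)$ vanishes on a non-empty open set.
\item For each ball $B$ with $\overline B\subseteq\cX$, the restrictions of the functions in $\cH$ to $B$ form the space $H^s(B)$.
\item $K$ is the integral kernel of a pseudodifferential operator of order $-2s$ on $\cX$, with symbol in the usual class $S^{-2s}_{1,0}$.
\end{enumerate}
\end{assumption}

We verify this assumption for Mat\'ern kernels and for the neural tangent kernel in Examples \ref{ex matern} and \ref{ex ntk}. Condition (3) enters only through Proposition \ref{psido}.

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $K$, on $\nu$ and on the exterior point under consideration, but not on $n$, $\lambda$ or the function $g$ below. The sample size $n$ is always assumed to be sufficiently large, and we put
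\[
h=n^{-1/d},\qquad \beta=2s/d,\qquad \lambda_n=n^{-\beta}=h^{2s},\qquad\mbox{so that}\quad n\lambda_n=h^{2a}.
\]
Fix a ball $B_0$ with $\cl\subseteq B_0$ and $\overline{B_0}\subseteq\cX$. Condition (2) and the closed graph and open mapping theorems give $\|f\|_{H^s(B_0)}\lesssim\|f\|_\cH$ for $f\in\cH$. They also show that each $F\in H^s(\bR^d)$ agrees on $B_0$ with some $f\in\cH$ satisfying $\|f\|_\cH\lesssim\|F\|_{H^s}$. We use both facts without further comment.

Let $I_\nu:\cH\to L^2(\nu)$ send a function to its equivalence class. Its adjoint is $I_\nu^*u=\int K_x u(x)\,d\nu(x)$, and we set $C_\nu=I_\nu^*I_\nu$. The interpolant belongs to the subspace
\[
\cH_\Omega:=(\ker I_\nu)^\perp=\overline{\rm span}\,\{K_x:x\in\Omega\}.
\]
This subspace has an orthonormal basis $(\sqrt{\mu_i}e_i)_{i\ge1}$ such that $C_\nu e_i=\mu_ie_i$ and $\|e_i\|_{L^2(\nu)}=1$ \citep[Lemma 2.12]{steinwart2012mercer}. The embedding index $\alpha^*$ is the infimum of those $\alpha$ for which $\sum_i\mu_i^\alpha e_i^2\in L^\infty(\nu)$. For Sobolev kernels, $\mu_i\asymp i^{-\beta}$ and $\alpha^*=1/\beta$ \citep{fischer2020sobolev,yang2025sobolev}. Since the $e_i$ are defined on all of $\cX$, we may also introduce the pointwise index
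\begin{equation}\label{pointwise index}
\alpha(z):=\inf\Big\{\alpha>0:\ \sum_{i=1}^\infty\mu_i^\alpha e_i(z)^2<\infty\Big\},\qquad z\in\cX.
\end{equation}
These indices serve to interpret the results. In the proofs, the regularity of $g\in\cH_\Omega$ is measured by
\begin{equation}\label{A}
A_g(\lambda):=\min_{u\in L^2(\nu)}\Big\{\|g-I_\nu^*u\|_\cH^2+\lambda\|u\|_{L^2(\nu)}^2\Big\}=\lambda\big\langle g,(C_\nu+\lambda)^{-1}g\big\rangle_\cH,\qquad\lambda>0.
\end{equation}
The second equality follows by expanding in the above basis. It shows that $A_g(\lambda)/\lambda$ is non-increasing.

\section{Main results}\label{sec: main results}

We assume that $y$ has a finite second moment under $P$ and that the noise $\varepsilon_i=y_i-f_P^*(x_i)$ is of constant size.

\begin{assumption}[Noise]\label{ass noise}
There are constants $0<\sigma\le\overline\sigma$ with $\sigma^2\le\Var(y|x)\le\overline\sigma^2$ for $\nu$-almost every $x$.
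\end{assumption}

Suppose that $f_P^*$ lies in the range $[\cH]_\nu^1$ of $I_\nu$, that is, $f_P^*\in H^s(\Omega)$. Then exactly one $f^\circ\in\cH_\Omega$ agrees with $f_P^*$ almost everywhere on $\Omega$. It is the extension of least norm. With $X=(x_1,\dots,x_n)$, the quantity we study is
\[
\cR_n(z):=\bE\big[(\widehat f_n(z)-f^\circ(z))^2\,\big|\,X\big],\qquad z\in\cX\setminus\cl.
\]

Let $g_z$ be the orthogonal projection of $K_z$ onto $\cH_\Omega$. It agrees with $K_z$ on $\Omega$, and $f(z)=\langle f,g_z\rangle_\cH$ for every $f\in\cH_\Omega$. So it suffices to understand $\langle\widehat f_n-f^\circ,g\rangle_\cH$ for $g\in\cH_\Omega$. For a finite set $Z\subseteq\Omega$, let $\Pi_Z$ be the orthogonal projection onto the span of $\{K_x:x\in Z\}$, and let
\[
\Delta_Z:=g-\Pi_Zg.
\]
The inputs are almost surely distinct, and then the $K_{x_i}$ are linearly independent by Assumption \ref{ass kernel}(2). We can thus define weights $w=(w_1,\dots,w_n)$ by $\Pi_Xg=\sum_iw_iK_{x_i}$. As $\widehat f_n=\Pi_X\widehat f_n$, we have $\langle\widehat f_n,g\rangle_\cH=\sum_iw_iy_i$, and hence
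\[
\langle\widehat f_n-f^\circ,g\rangle_\cH=\sum_{i=1}^nw_i\varepsilon_i-\langle f^\circ,\Delta_X\rangle_\cH.
\]
Given $X$, the $\varepsilon_i$ are independent and centered. Therefore
\begin{equation}\label{decomposition}
\sigma^2|w|^2\le\Var\big(\langle\widehat f_n,g\rangle_\cH\,\big|\,X\big)\le\bE\big[\langle\widehat f_n-f^\circ,g\rangle_\cH^2\,\big|\,X\big]\le\overline\sigma^2|w|^2+\|f^\circ\|_\cH^2\|\Delta_X\|_\cH^2.
\end{equation}

The first lemma involves no sampling. It determines the regularity of $g_z$. Although $g_z$ is smooth on $\Omega$, the boundary allows it only half a derivative more than a general element of $\cH$. See Subsection \ref{sec: boundary} for the proof.

\begin{lemma}\label{boundary}
Let Assumptions \ref{ass design} and \ref{ass kernel} hold, and let $0<\lambda\le1$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $g\in\cH_\Omega$ agrees on $\Omega$ with some $\psi\in C_c^\infty(\bR^d)$, then $A_g(\lambda)\lesssim\|\psi\|_{H^{s+2}}^2\,\lambda^{1/(2s)}$.
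\item For every $z\in\cX\setminus\cl$, we have $A_{g_z}(\lambda)\asymp\lambda^{1/(2s)}$.
\end{enumerate}
\end{lemma}

The other two lemmas bound the random terms in (\ref{decomposition}) by the value of $A_g$ at $\lambda_n$. They are proved in Subsections \ref{sec: bias} and \ref{sec: weights}.

\begin{lemma}\label{bias}
Under Assumptions \ref{ass design} and \ref{ass kernel}, every $g\in\cH_\Omega$ satisfies $\bE\|\Delta_X\|_\cH^2\lesssim A_g(\lambda_n)$.
\end{lemma}

\begin{lemma}\label{weights}
Let Assumptions \ref{ass design} and \ref{ass kernel} hold, and let $g\in\cH_\Omega$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $a<1$, then $\bE|w|^2\lesssim h^{-2a}A_g(\lambda_n)$.
\item If $a<d/2$, then $\bE[|w|^2\one_\cG]\lesssim(\log n)^2h^{-2a}A_g(\lambda_n)$ for an event $\cG$ whose probability tends to one.
\end{enumerate}
\end{lemma}

These lemmas give both the upper and the lower bound on the error.

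\begin{theorem}\label{main theorem}
Let Assumptions \ref{ass design}, \ref{ass kernel} and \ref{ass noise} hold, let $f_P^*\in[\cH]_\nu^1$, and let $z$ be any point of $\cX\setminus\cl$. For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$, independent of $n$, such that the following hold for all large $n$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For every $a>0$, with probability at least $1-\delta$,
\[
\cR_n(z)\ge\Var\big(\widehat f_n(z)\,\big|\,X\big)\ge c_\delta\,\sigma^2\,n^{(2a-1)/d}.
\]
The bound on the variance needs no assumption on $f_P^*$.
\item If $a<1$, then
\[
\bE\,\cR_n(z)\lesssim\overline\sigma^2\,n^{(2a-1)/d}+\|f^\circ\|_\cH^2\,n^{-1/d}.
\]
\item If $1\le a<d/2$, then $\cR_n(z)\le C_\delta\,n^{(2a-1)/d}(\log n)^2$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $g=g_z$. Lemma \ref{boundary} gives $A_g(\lambda_n)\asymp h$, and $h^{1-2a}=n^{(2a-1)/d}$. Part (2) now follows from (\ref{decomposition}) and Lemmas \ref{bias} and \ref{weights}. Part (3) follows in the same way after an application of Markov's inequality.

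For part (1), let $\lambda=M\lambda_n$ with a constant $M\ge1$ to be fixed below, and let $f=\lambda(C_\nu+\lambda)^{-1}g$. This function is deterministic, and by (\ref{A}),
\[
\langle g,f\rangle_\cH=A_g(\lambda),\qquad\|f\|_{L^2(\nu)}^2+\lambda\|f\|_\cH^2=\lambda A_g(\lambda).
\]
By Markov's inequality and Lemma \ref{bias}, there is a constant $C$ such that, with probability at least $1-\delta$,
\[
\sum_{i=1}^nf(x_i)^2\le\frac{2n\lambda A_g(\lambda)}{\delta}\qquad\mbox{and}\qquad\|\Delta_X\|_\cH^2\le\frac{Ch}{\delta}.
\]
On this event, we apply the Cauchy--Schwarz inequality to both terms on the right of
\[
A_g(\lambda)=\langle g,f\rangle_\cH=\sum_{i=1}^nw_if(x_i)+\langle\Delta_X,f\rangle_\cH
\]
and divide by $A_g(\lambda)^{1/2}$. The result is
\[
A_g(\lambda)^{1/2}\le|w|\,(2n\lambda/\delta)^{1/2}+(Ch/\delta)^{1/2}.
\]
As soon as $\lambda\le1$, Lemma \ref{boundary}(2) gives $A_g(\lambda)\gtrsim M^{1/(2s)}h$. We can therefore fix $M$, depending on $\delta$, so that $A_g(\lambda)\ge4Ch/\delta$ for all large $n$. Then
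\[
|w|^2\ge\frac{Ch}{2n\lambda}=\frac{C}{2M}\,h^{1-2a},
\]
and the first inequality in (\ref{decomposition}) gives the claim.
\end{proof}

We can now identify the index (\ref{pointwise index}). For $0<\alpha<1$, the integral $\int_0^\infty\lambda^{\alpha-1}\mu/(\mu+\lambda)\,d\lambda$ equals $\mu^\alpha\pi/\sin(\pi\alpha)$. Since $A_{g_z}(\lambda)=\lambda\sum_i\mu_ie_i(z)^2/(\mu_i+\lambda)$, we get
\[
\sum_{i=1}^\infty\mu_i^\alpha e_i(z)^2=\frac{\sin(\pi\alpha)}{\pi}\int_0^\infty\lambda^{\alpha-2}A_{g_z}(\lambda)\,d\lambda.
\]
Lemma \ref{boundary} and the bound $A_g\le\|g\|_\cH^2$ then show that, at every exterior point,
\[
\alpha(z)=1-\frac1{2s},\qquad\mbox{so that}\qquad\beta\Big(\alpha(z)-\frac1\beta\Big)=\frac{2a-1}{d}.
\]
The sign of $\alpha(z)-1/\beta$ separates three regimes.

\begin{corollary}\label{main corollary}
In the setting of Theorem \ref{main theorem}, $\cR_n(z)\to0$ in probability if and only if $a<1/2$. More precisely:
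\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $a<1/2$, then for every integer $k\ge0$ and every ball $U$ with $\overline U\subseteq\cX\setminus\cl$,
\[
\bE\,\|\widehat f_n-f^\circ\|_{H^k(U)}^2=O\big(n^{-(1-2a)/d}\big).
\]
\item If $a=1/2$, then $\cR_n(z)$ and $1/\cR_n(z)$ are both bounded in probability.
\item If $a>1/2$, then $\cR_n(z)\to\infty$ in probability.
\end{enumerate}
If $a\ge1/2$ and the noise has bounded conditional fourth moments, then $\widehat f_n(z)$ does not converge in probability to any constant.
\end{corollary}

\begin{proof}
Only (1) and the last sentence need an argument. The kernel is smooth off the diagonal by Proposition \ref{psido}. Hence $z\mapsto K_z|_\Omega$ is a smooth map from $U$ into $H^s(\Omega)$. Restriction to $\Omega$ is an isomorphism from $\cH_\Omega$ onto $H^s(\Omega)$, so $z\mapsto g_z$ is smooth as well. For a multi-index $\kappa$ and $f\in\cH_\Omega$, we get $\partial^\kappa f(z)=\langle f,\partial_z^\kappa g_z\rangle_\cH$. On $\Omega$, the function $\partial_z^\kappa g_z$ agrees with $\chi\,\partial_z^\kappa K_z$, where $\chi\in C_c^\infty(\cX\setminus\overline U)$ equals one on $\cl$. These functions are bounded in $H^{s+2}$ uniformly in $z\in U$. Apply (\ref{decomposition}) and Lemmas \ref{boundary}(1), \ref{bias} and \ref{weights}(1) to $g=\partial_z^\kappa g_z$, integrate over $U$ and sum over $|\kappa|\le k$. This proves (1).

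For a constant $t$, write $T=\widehat f_n(z)-t=b+\sum_iw_i\varepsilon_i$, where $b$ depends only on $X$. Then $\bE[T^4|X]\le C(b^2+|w|^2)^2\le C'\,\bE[T^2|X]^2$. By the Paley--Zygmund inequality, $T^2\ge\sigma^2|w|^2/2$ with conditional probability at least $1/(4C')$. The lower bound on $|w|$ in the proof of Theorem \ref{main theorem} completes the argument.
\end{proof}

The failure for $a\ge1/2$ is caused by interpolation, since $f^\circ(z)$ can be estimated consistently for every $a$. Indeed, kernel ridge regression with parameter $\lambda=1/n$ predicts $\sum_iw_i'y_i$ at $z$, where $w'$ minimizes $\|g_z-\sum_iw_i'K_{x_i}\|_\cH^2+|w'|^2$. As in (\ref{decomposition}), its conditional mean squared error is at most a constant times this minimum. Comparing $w'$ with the weights $u(x_i)/n$, where $u$ attains $A_{g_z}(1/n)$, shows that the minimum has expectation $O(A_{g_z}(1/n))=O(n^{-1/(2s)})$.

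It remains to check Assumption \ref{ass kernel} for the kernels named in the introduction.

\begin{example}[Mat\'ern kernels]\label{ex matern}
Let $\cX=\bR^d$, $\ell>0$, and
\[
K(x,x')=\int_{\bR^d}e^{i\xi\cdot(x-x')}(\ell^{-2}+|\xi|^2)^{-s}\,d\xi.
\]
This kernel is radial and strictly positive, and its RKHS is $H^s(\bR^d)$. The associated operator is a Fourier multiplier with a symbol of order $-2s$. So Assumption \ref{ass kernel} holds, and $a$ is the usual Mat\'ern smoothness parameter. The value $a=1/2$ gives a multiple of the Laplace kernel $e^{-|x-x'|/\ell}$. If $a<1/2$ and $\Omega$ is smooth, the error diverges in $H^t(\Omega)$ for every $t\in(0,s)$ \citep{yang2025sobolev}, while by Corollary \ref{main corollary} it tends to zero in every Sobolev norm on exterior balls.
\end{example}

\begin{example}[Neural tangent kernel]\label{ex ntk}
Let $\cX$ be an open hemisphere. In terms of $\theta=\theta(x,x')$, the neural tangent kernel \citep{jacot2018neural} of a two-layer ReLU network is
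\[
K(x,x')=\frac2\pi(\pi-\theta)\cos\theta+\frac1\pi\sin\theta=2\cos\theta+\frac\theta\pi\Big(\frac{\sin\theta}{\theta}-2\cos\theta\Big).
\]
We claim that Assumption \ref{ass kernel} holds with $a=1/2$. Condition (1) holds because $K$ is a non-zero analytic function of $\theta$.

By \citet[Proposition 5]{bietti2019inductive}, the eigenvalue of $K$ on spherical harmonics of degree $k$ vanishes for odd $k\ge3$ and is asymptotic to a positive multiple of $k^{-d-1}$ for even $k$. Thus the RKHS on the whole sphere lies in $H^s(\bS^d)$ with $s=(d+1)/2$. It contains every even function in $H^s(\bS^d)$ that is orthogonal to a certain finite, possibly empty, set of even harmonics. A function in $H^s(B)$ has an even extension, and these finitely many conditions can be met by adding a smooth even function supported away from $\overline B$ and its antipode. This gives (2).

In stereographic coordinates, $\sin(\theta/2)=|x-x'|(1+|x|^2)^{-1/2}(1+|x'|^2)^{-1/2}$. Hence $\theta$ is $|x-x'|$ times a smooth function, and
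\[
K(x,x')=G_0(x,x')+G_1(x,x')\,|x-x'|,\qquad G_0,G_1\in C^\infty(\cX\times\cX).
\]
The Fourier transform of $|x|$ times a smooth cutoff is a symbol of order $-d-1$, and multiplying a pseudodifferential kernel by a smooth function does not raise its order. This gives (3). The neural tangent kernel is therefore in case (2) of Corollary \ref{main corollary}, in every dimension $d\ge2$.
\end{example}

The criterion for consistency covers all $a>0$, but the rate does not: for $a\ge d/2$ we have proved only the lower bound. We also leave open whether $\cR_n(z)$ has a limit when $a=1/2$ and the noise variance is constant.

\section{Proofs of technical results}\label{sec: proofs}

Assumptions \ref{ass design} and \ref{ass kernel} are in force throughout this section. We write $|f|_{s,B}$ for the Sobolev seminorm of order $s$ on a ball $B$, which is the Slobodeckij seminorm when $s$ is not an integer. The space of polynomials of degree less than $s$ is denoted by $\cP$.

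\subsection{Proof of Lemma \ref{boundary}}\label{sec: boundary}

We first describe $\cH_\Omega$ by distributions. Let $\cM$ be the closed span in $H^{-s}(\bR^d)$ of the point masses $\delta_x$, $x\in\Omega$. By the Hahn--Banach theorem, $\cM$ is the annihilator of the $H^s$ functions that vanish on $\Omega$. So each $m\in\cM$ is supported in $\cl$, the pairing $(m,f)$ depends only on $f|_\Omega$, and $\cM$ contains $L^2(\Omega)$, whose elements we extend by zero. By Assumption \ref{ass kernel}(2), the map $\delta_x\mapsto K_x$ extends to an isomorphism $m\mapsto Km$ from $\cM$ onto $\cH_\Omega$. It satisfies $\langle Km,f\rangle_\cH=(m,f)$ and $K(\rho u)=I_\nu^*u$. Consequently, for $g=Km$,
\begin{equation}\label{A distribution}
A_g(\lambda)\asymp\inf_{u\in L^2(\Omega)}\Big\{\|m-u\|_{H^{-s}}^2+\lambda\|u\|_{L^2}^2\Big\}.
\end{equation}

\paragraph{Step 1: moving the distribution.}
Let $v\in C_c^\infty(B_0;\bR^d)$ be a vector field with flow $\Phi_t$. Define the push-forward $m_t$ of a distribution $m$ by $(m_t,f)=(m,f\circ\Phi_t)$. The map $m\mapsto m_t$ is bounded on each $H^r(\bR^d)$, uniformly in $0\le t\le1$, and $\partial_tm_t=-\dv(vm_t)$. In particular,
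\begin{equation}\label{flow bound}
\|m_t-m\|_{H^{-s}}\lesssim\min\big\{\|m\|_{H^{-s}},\ t\|m\|_{H^{1-s}}\big\}.
\end{equation}
Put $\cL_v=v(x)\cdot\nabla_x+v(x')\cdot\nabla_{x'}$. Let $\cE$ and $\cE_v$ be the symmetric bilinear forms with kernels $K$ and $\cL_vK$, and abbreviate $\cE(m)=\cE(m,m)$. For $m,m'\in\cM$ we have $\cE(m,m')=\langle Km,Km'\rangle_\cH$, so $\cE(m)\asymp\|m\|_{H^{-s}}^2$.

If $m\in C_c^\infty(B_0)$, the first two derivatives of $t\mapsto\cE(m_t)$ are the quadratic forms with kernels $\cL_vK$ and $\cL_v^2K$, evaluated at $m_t$. Both forms are bounded in the $H^{-s}$ norm by Proposition \ref{psido}. Taylor's formula and approximation by smooth functions give
\begin{equation}\label{energy expansion}
\cE(m_t)=\cE(m)+t\,\cE_v(m,m)+O\big(t^2\|m\|_{H^{-s}}^2\big),\qquad m\in\cM.
\end{equation}

Let $\cM^\infty$ be the space of those $m\in\cM$ for which $Km$ agrees on $\Omega$ with some $\psi\in C_c^\infty(\bR^d)$. Every $\psi$ arises in this way from exactly one $m$, and $\|m\|_{H^{-s}}\lesssim\|\psi\|_{H^s}$. For such a pair and any $m'\in\cM$, we have $\cE(m',m)=(m',\psi)$, and therefore
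\begin{equation}\label{variational}
\cE(m'-m)=\cE(m')-\cE(m)-2(m'-m,\psi).
\end{equation}

Call $v$ \emph{inward} if there are $c_0,t_0>0$ such that
\begin{equation}\label{inward}
x+t(v(x)+b)\in\Omega\qquad\mbox{for all } x\in\cl,\ |b|\le2c_0,\ 0<t\le t_0.
\end{equation}
Inward fields exist by Lemma \ref{lipschitz}. If $v$ is inward and $v'$ is any field in $C_c^\infty(B_0;\bR^d)$, then $v+\epsilon v'$ is inward for small $\epsilon$. Since $\Phi_t(x)=x+tv(x)+O(t^2)$, an inward field satisfies
\begin{equation}\label{room}
\Phi_t(\cl)+b\subseteq\Omega\qquad\mbox{for } |b|\le c_0t \mbox{ and all small } t>0.
\end{equation}
For such $t$ and $b$, the distribution $m_t$ and its translate by $b$ belong to $\cM$ whenever $m$ does, since this is true for point masses. We may thus take $m'=m_t$ in (\ref{variational}). Using (\ref{energy expansion}) and expanding $\psi\circ\Phi_t$ in $H^s$, we find
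\begin{equation}\label{hadamard}
\cE(m_t-m)=t\,D_v(m,m)+O\big(t^2\|\psi\|_{H^{s+2}}^2\big),\qquad m\in\cM^\infty.
\end{equation}
Here, for $m,m'\in\cM^\infty$ with associated functions $\psi,\psi'$,
\[
D_v(m,m'):=\cE_v(m,m')-(m,v\cdot\nabla\psi')-(m',v\cdot\nabla\psi).
\]
The symmetric form $D_v$ is defined for every field $v$ and is linear in $v$. By (\ref{hadamard}), it is positive semi-definite when $v$ is inward.

\paragraph{Step 2: the upper bound.}
Fix an inward field $v$, and let $m\in\cM^\infty$ with $\|\psi\|_{H^{s+2}}\le1$. By (\ref{hadamard}), $\|m_t-m\|_{H^{-s}}^2\lesssim t$ for small $t$. Let $\tau_b$ be the translation by a vector $b$ of length $c_0t$ that is parallel to a coordinate axis. On $\cM$, it acts as the flow at time $c_0t$ of a fixed field that is constant near $\cl$. Two applications of (\ref{energy expansion}) give $\cE(\tau_bm_t)=\cE(m)+O(t)$. Also $(\tau_bm_t-m,\psi)=O(t)$. Hence (\ref{variational}) gives $\|\tau_bm_t-m\|_{H^{-s}}^2\lesssim t$. Translations preserve the $H^{-s}$ norm, so the triangle inequality yields $\|\tau_bm-m\|_{H^{-s}}^2\lesssim|b|$.

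In terms of the finite measure $d\omega(\xi)=|\widehat m(\xi)|^2(1+|\xi|^2)^{-s}d\xi$, this says that
\[
\int|e^{ir\xi_k}-1|^2\,d\omega(\xi)\lesssim r,\qquad k=1,\dots,d,
\]
for small $r>0$, and hence for all $r>0$. If $|\xi_k|\ge\Lambda/\sqrt d$, the average of the integrand over $0<r<2\sqrt d/\Lambda$ is at least one. Summing over $k$ gives the first of the bounds
\begin{equation}\label{tail}
S(\Lambda):=\omega(\{|\xi|>\Lambda\})\lesssim\Lambda^{-1},\qquad\int_{|\xi|\le\Lambda}(1+|\xi|^2)\,d\omega(\xi)\lesssim\Lambda,\qquad\Lambda\ge1.
\end{equation}
The second follows from the first by summing over dyadic shells. Taking $\Lambda=1/t$, we obtain
\[
J(t):=\int\min\{1,\,t^2(1+|\xi|^2)\}\,d\omega(\xi)\lesssim t.
\]

Let $\eta$ be a smooth probability density with compact support in $B(0,c_0)$, and put $\eta_t=t^{-d}\eta(\cdot/t)$. By (\ref{room}), the function
\[
u:=\eta_t*m_t=\eta_t*m+\eta_t*(m_t-m)
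\]
belongs to $L^2(\Omega)$. Since $\widehat\eta$ is a Schwartz function and $s\ge1$, we have $\|\eta_t*m-m\|_{H^{-s}}^2\lesssim J(t)$ and $\|\eta_t*m\|_{L^2}^2\lesssim t^{-2s}J(t)$. Moreover, convolution with $\eta_t$ has norm at most one on $H^{-s}$ and norm $O(t^{-s})$ from $H^{-s}$ to $L^2$. It follows that
\[
\|m-u\|_{H^{-s}}^2+t^{2s}\|u\|_{L^2}^2\lesssim t.
\]
By (\ref{A distribution}), this proves (1) for small $\lambda=t^{2s}$. For the remaining $\lambda\le1$, use $A_g(\lambda)\le\|g\|_\cH^2$.

\paragraph{Step 3: the leading term does not vanish.}
From now on, $z\in\cX\setminus\cl$ and $Km=g_z$. The function $K_z$ is smooth near $\cl$, so $m\in\cM^\infty$ and Step 2 gives the upper bound in (2). Also $m\ne0$, because $K_z$ does not vanish on $\Omega$. We claim that $D_v(m,m)>0$.

Take the generator of a one-parameter group of rotations of $\bR^d$, or of $\bS^d$, that fix $z$. Multiply it by a cutoff in $C_c^\infty(B_0)$ that equals one near $\cl$, and call the result $v'$. The kernel depends only on the distance. Therefore $\cL_{v'}K=0$ near $\cl\times\cl$ and $v'\cdot\nabla K_z=0$ near $\cl$. This gives
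\[
D_{v'}(m,m')=-(m,v'\cdot\nabla\psi')\quad\mbox{for all } m'\in\cM^\infty,\qquad\mbox{and}\qquad D_{v'}(m,m)=0.
\]
Suppose that $D_v(m,m)=0$. Then $D_{v+\epsilon v'}(m,m)=0$ as well. For small $\epsilon>0$ both forms are positive semi-definite, so the Cauchy--Schwarz inequality gives $D_v(m,\cdot)=D_{v+\epsilon v'}(m,\cdot)=0$. Subtracting, we obtain $(m,v'\cdot\nabla\psi')=0$ for all $\psi'\in C_c^\infty(\bR^d)$.

Thus $m$ is invariant under the flow of $v'$, and so is its support. The support lies in $\cl$, where the cutoff has no effect. It is therefore invariant under all rotations about $z$. Since $m\ne0$ and $d\ge2$, the set $\cl$ contains a whole sphere centered at $z$. This sphere separates $z$ from infinity in the Euclidean case, and from $-z$ in the spherical case. But Assumption \ref{ass design} implies that the complement of $\cl$ in $\bR^d$, or in $\bS^d$, is connected. This contradiction proves the claim.

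\paragraph{Step 4: the lower bound.}
By Step 3 and (\ref{hadamard}), $\|m_t-m\|_{H^{-s}}^2\gtrsim t$ for small $t$. Split $m$ into its frequencies above and below $\Lambda\ge1$, and apply (\ref{flow bound}) to each part. With (\ref{tail}), this gives
\[
t\lesssim S(\Lambda)+t^2\Lambda.
\]
Choosing $t=\epsilon/\Lambda$ with a small constant $\epsilon$, we get $S(\Lambda)\gtrsim\Lambda^{-1}$. On the other hand, every $u\in L^2(\Omega)$ satisfies $S(\Lambda)\lesssim\|m-u\|_{H^{-s}}^2+\Lambda^{-2s}\|u\|_{L^2}^2$. By (\ref{A distribution}), $A_{g_z}(\Lambda^{-2s})\gtrsim\Lambda^{-1}$, which is the lower bound in (2).

\subsection{Proof of Lemma \ref{bias}}\label{sec: bias}

Let $u$ attain the minimum in $A_g(\lambda_n)$. Then $\|\Delta_X\|_\cH\le\|g-I_\nu^*u\|_\cH+T$, where
\[
T:=\|(1-\Pi_X)I_\nu^*u\|_\cH=\sup\Big\{\int uf\,d\nu:\ \|f\|_\cH\le1,\ f|_X=0\Big\}.
\]
It suffices to show that $\bE T^2\lesssim h^{2s}\|u\|_{L^2(\nu)}^2$.

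Fix $r_0>0$ smaller than both $\diam\Omega$ and $\dist(\Omega,\bR^d\setminus B_0)$. Let $x\in\Omega$ and $r\le r_0$. We say that $X$ \emph{resolves} the ball $B=B(x,r)$ if it meets $B$ and
\[
\|p\|_{L^\infty(B)}\le C_0\max_{X\cap B}|p|\qquad\mbox{for all } p\in\cP.
\]
By Lemma \ref{lipschitz}, $\Omega\cap B$ contains a ball of radius comparable to $r$. Place in it a rescaled copy of a fixed unisolvent set for $\cP$. The Lagrange polynomials of this set stay bounded under small perturbations of its points. Hence, for suitable constants $C_0$ and $c_1$, there are $\dim\cP$ balls of radius $c_1r$ in $\Omega\cap B$ such that $X$ resolves $B$ whenever it meets all of them. Consequently,
\begin{equation}\label{resolve}
\bP\big[X\mbox{ does not resolve } B(x,r)\big]\lesssim e^{-cnr^d}.
\end{equation}
If $X$ resolves $B$ and $f|_X=0$, the polynomial $p$ of Proposition \ref{bramble} satisfies $\|p\|_{L^\infty(B)}\le C_0\|f-p\|_{L^\infty(B)}$. Therefore $|f(x)|\lesssim r^a|f|_{s,B}$.

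Let $N$ be the largest integer with $2^Nh\le r_0$. For $0\le j\le N$, let $\Omega_j$ be the set of $x\in\Omega$ for which $j$ is the least non-negative integer such that $X$ resolves $B(x,2^jh)$. Let $\Omega_{N+1}$ be the rest of $\Omega$. If $\|f\|_\cH\le1$ and $f|_X=0$, the pointwise bound and (\ref{fubini}) give
\[
\|f\one_{\Omega_j}\|_{L^2(\nu)}^2\lesssim(2^jh)^{2a+d}=(2^jh)^{2s},\qquad j\le N.
\]
For $j=N+1$ the same bound is trivial. Hence $T\lesssim\sum_j(2^jh)^s\|u\one_{\Omega_j}\|_{L^2(\nu)}$. By (\ref{resolve}), $\bP[x\in\Omega_j]\lesssim\exp(-c'2^{jd})$ for every $x\in\Omega$. Minkowski's inequality now gives
\[
(\bE T^2)^{1/2}\lesssim h^s\|u\|_{L^2(\nu)}\sum_{j=0}^\infty2^{js}\exp(-c'2^{jd}/2)\lesssim h^s\|u\|_{L^2(\nu)}.
\]

\subsection{Proof of Lemma \ref{weights}}\label{sec: weights}

Write $A=A_g(\lambda_n)$. For a finite non-empty $Z\subseteq\Omega$ and $x\in\Omega$, put $q_Z(x)=\dist(x,Z)$ and
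\[
R_Z(x):=\|K_x-\Pi_ZK_x\|_\cH^2=\sup\{f(x)^2:\ \|f\|_\cH\le1,\ f|_Z=0\}.
\]
Testing with one bump function from Lemma \ref{bumps} shows that $R_Z(x)\gtrsim q_Z(x)^{2a}$. If $a<1$, the embedding of $H^s(B_0)$ into the H\"older space $C^a(B_0)$ gives $R_Z(x)\asymp q_Z(x)^{2a}$.

For $Z=X\setminus\{x_i\}$, one step of Gram--Schmidt orthogonalization gives $\Pi_Xg=\Pi_Zg+w_i(K_{x_i}-\Pi_ZK_{x_i})$, together with the classical leave-one-out formulas
\begin{equation}\label{loo}
w_i=\frac{\Delta_Z(x_i)}{R_Z(x_i)},\qquad\|\Delta_Z-\Delta_X\|_\cH^2=w_i^2R_Z(x_i)=\frac{\Delta_Z(x_i)^2}{R_Z(x_i)}.
\end{equation}
Let $q_i$ be the distance from $x_i$ to the nearest other input. We assume $a<1$ in the first three steps, which prove part (1).

\paragraph{Step 1: a weighted bound.}
We show that
\begin{equation}\label{weighted}
\bE W_n\lesssim A,\qquad\mbox{where}\quad W_n:=\sum_{i=1}^nq_i^{2a}w_i^2.
\end{equation}
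The balls $B_i=B(x_i,q_i/2)$, $1\le i\le n$, are disjoint. By Lemma \ref{bumps}, there is an $f\in\cH$ with $\|f\|_\cH^2\lesssim W_n$ that equals $\sum_iq_i^{2a}w_i\,\phi((\cdot-x_i)/q_i)$ on $\Omega$. If $u$ attains the minimum in $A_g(\lambda_n)$, then
\[
W_n=\langle\Pi_Xg,f\rangle_\cH=\langle g-I_\nu^*u-\Delta_X,f\rangle_\cH+\int uf\,d\nu.
\]
The last integral is at most a constant times $\sum_i(q_i^a|w_i|)\,q_i^s\|u\one_{B_i}\|_{L^2(\nu)}$. By the Cauchy--Schwarz inequality,
\[
W_n\lesssim A+\|\Delta_X\|_\cH^2+\int u(x)^2\sum_{i=1}^nq_i^{2s}\one_{B_i}(x)\,d\nu(x).
\]
Lemma \ref{lipschitz} gives $\bP[q_i>t\,|\,x_i]\le e^{-cnt^d}$. Another use of the Cauchy--Schwarz inequality yields, for fixed $x$,
\[
\bE\big[q_i^{2s}\one_{B_i}(x)\,\big|\,x_i\big]\lesssim h^{2s}e^{-c'n|x-x_i|^d}.
\]
The right side has expectation $O(h^{2s}/n)$. So the integral above has expectation $O(h^{2s}\|u\|_{L^2(\nu)}^2)=O(A)$, and Lemma \ref{bias} gives (\ref{weighted}).

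Since $A_g(\lambda)/\lambda$ is non-increasing, (\ref{weighted}) and Lemma \ref{bias} also hold with the same $A$ for samples of sizes $n-1$ and $n-2$. Let $Z$ be a sample of size $k\in\{n-2,n-1\}$. By (\ref{loo}) and exchangeability,
\[
\bE W_{k+1}\asymp n\,\bE\int\Delta_Z^2\,q_Z^{-2a}\,d\nu.
\]
As $nh^{-2a}=h^{-2s}$, we conclude that
\begin{equation}\label{Q}
\bE Q_Z\lesssim A,\qquad\mbox{where}\quad Q_Z:=\|\Delta_Z\|_\cH^2+h^{-2s}\int_{\{q_Z\le2h\}}\Delta_Z^2\,d\nu.
\end{equation}

\paragraph{Step 2: local H\"older constants of the residual.}
The bound (\ref{weighted}) says little about inputs with a very close neighbor. To handle them, define for $f\in\cH$ and $x\in\Omega$
\[
[f]_x:=\sup_{0<|x'-x|<h}\frac{|f(x')-f(x)|}{|x'-x|^a}.
\]
We have the two estimates
\begin{equation}\label{holder}
[f]_x\lesssim\|f\|_\cH,\qquad[f]_x^2\lesssim|f|_{s,B(x,h)}^2+h^{-2s}\int_{B(x,h)}f^2\,d\nu.
\end{equation}
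The first is the embedding into $C^a(B_0)$. For the second, let $B=B(x,h)$ and take $p$ from Proposition \ref{bramble}, so that $[f-p]_x\lesssim|f|_{s,B}$. The set $\Omega\cap B$ contains a ball of radius comparable to $h$, and all norms on $\cP$ are equivalent. Hence
\[
[p]_x\lesssim h^{-s}\|p\|_{L^2(\Omega\cap B)}\lesssim h^{-s}\|f\|_{L^2(\Omega\cap B)}+|f|_{s,B},
\]
which proves (\ref{holder}).

Let $X'=\{x_1,\dots,x_{n-1}\}$. We claim that
\begin{equation}\label{holder sum}
\bE\sum_{j=1}^{n-1}[\Delta_{X'}]_{x_j}^2\lesssim A.
\end{equation}
Put $Z_j=X'\setminus\{x_j\}$. The points $x_j$ with $q_{Z_j}(x_j)\ge h$ are $h$-separated, so their balls $B(x_j,h)$ have bounded overlap. By (\ref{holder}) and (\ref{fubini}), these points contribute $O(Q_{X'})$ to the sum. For each of the other points, the first estimate in (\ref{holder}) gives
\[
[\Delta_{X'}]_{x_j}^2\lesssim[\Delta_{Z_j}]_{x_j}^2+\|\Delta_{Z_j}-\Delta_{X'}\|_\cH^2.
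\]
By (\ref{loo}) applied to $X'$, the second terms add up to $O(W_{n-1})$. In the first term, $x_j$ is independent of $Z_j$. So (\ref{holder}) and (\ref{fubini}) give
\[
\bE\Big[[\Delta_{Z_j}]_{x_j}^2\one_{\{q_{Z_j}(x_j)<h\}}\,\Big|\,Z_j\Big]=\int_{\{q_{Z_j}<h\}}[\Delta_{Z_j}]_x^2\,d\nu(x)\lesssim h^dQ_{Z_j}.
\]
Summing over $j$ and using $nh^d=1$, (\ref{weighted}) and (\ref{Q}), we obtain (\ref{holder sum}).

\paragraph{Step 3: proof of part (1).}
The indices with $q_i\ge h$ contribute at most $h^{-2a}W_n$ to $|w|^2$. Suppose that $q_n<h$, and let $x_j\in X'$ be nearest to $x_n$. Since $\Delta_{X'}(x_j)=0$, formula (\ref{loo}) gives
\[
|w_n|\lesssim\frac{|\Delta_{X'}(x_n)-\Delta_{X'}(x_j)|}{|x_n-x_j|^{2a}}\le[\Delta_{X'}]_{x_j}\,|x_n-x_j|^{-a}.
\]
We square this bound and integrate over $x_n$. Because $2a<2\le d$,
\[
\bE\big[w_n^2\one_{\{q_n<h\}}\,\big|\,X'\big]\lesssim h^{d-2a}\sum_{j=1}^{n-1}[\Delta_{X'}]_{x_j}^2.
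\]
By exchangeability, (\ref{weighted}) and (\ref{holder sum}), we get $\bE|w|^2\lesssim h^{-2a}A+nh^{d-2a}A=2h^{-2a}A$.

\paragraph{Step 4: proof of part (2).}
Now let $a<d/2$, and put $r=(C_1\log n/n)^{1/d}$. With $c_1$ as in Subsection \ref{sec: bias}, let $\cG_i$ be the event that $X\setminus\{x_i\}$ meets every ball of radius $c_1r$ in $\Omega$ and has at most $C_2\log n$ points in every ball of radius $2r$. Apply Chernoff's bound to the $O(n)$ cubes that meet $\Omega$ in a grid of cubes of diameter $c_1r/2$. For large $C_1$ and $C_2$, this shows that the probability of $\cG=\bigcap_i\cG_i$ tends to one.

The event $\cG_n$ depends only on $X'$. On this event, $X'$ resolves $B=B(x,r)$ for every $x\in\Omega$. As in Subsection \ref{sec: bias}, the polynomial $p$ associated with $\Delta_{X'}$ then satisfies $\|p\|_{L^\infty(B)}\lesssim r^a|\Delta_{X'}|_{s,B}$. Let $\chi=\phi((\cdot-x)/r)$. By scaling, $\|\chi p\|_{H^s}\lesssim r^{-a}\|p\|_{L^\infty(B)}$, so Proposition \ref{bramble} gives $\|\chi\Delta_{X'}\|_{H^s}\lesssim|\Delta_{X'}|_{s,B}$. The function $\chi\Delta_{X'}$ vanishes on $X'$, and the definition of $R_{X'}$ yields
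\[
\Delta_{X'}(x)^2\lesssim R_{X'}(x)\,|\Delta_{X'}|_{s,B}^2.
\]
By (\ref{loo}), $w_n^2\lesssim q_{X'}(x_n)^{-2a}|\Delta_{X'}|_{s,B(x_n,r)}^2$. For any ball $B'$ of radius $r$, the points of $\Omega\cap B'$ have at most $C_2\log n$ nearest neighbors in $X'$ altogether. Hence $\int_{B'}q_{X'}^{-2a}\,d\nu\lesssim r^{d-2a}\log n$, and (\ref{fubini}) gives
\[
\bE[w_n^2\,|\,X']\lesssim r^{d-2a}(\log n)\,\|\Delta_{X'}\|_\cH^2\qquad\mbox{on } \cG_n.
\]
Finally, $\bE[|w|^2\one_\cG]\le n\,\bE[w_n^2\one_{\cG_n}]\lesssim(\log n)^2h^{-2a}A$ by Lemma \ref{bias}.

\appendix

\section{Useful inequalities}

Fix $\phi\in C_c^\infty(B(0,1/2))$ with $\phi(0)=1$. The first statement is a form of the Bramble--Hilbert lemma.

\begin{proposition}\label{bramble}
Let $B=B(x,r)$ with $r\le\diam\Omega$, and let $f\in H^s(B)$. There is a $p\in\cP$ such that
\[
r^{-a}\|f-p\|_{L^\infty(B)}+\big\|\phi((\cdot-x)/r)\,(f-p)\big\|_{H^s}\lesssim|f|_{s,B}.
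\]
If $a<1$, the $a$-H\"older seminorm of $f-p$ on $B$ obeys the same bound.
\end{proposition}
\begin{proof}
On the unit ball, there is a $p\in\cP$ with $\|f-p\|_{H^s(B)}\lesssim|f|_{s,B}$, for integer and fractional $s$ \citep{dupont1980polynomial}. Apply the Sobolev embeddings and rescale.
\end{proof}

The square of $|f|_{s,B}$ is the integral of a non-negative function over $B$ or over $B\times B$. So, for a finite measure $\tau$ on $\Omega$ and $r<\dist(\Omega,\bR^d\setminus B_0)$, Fubini's theorem gives
\begin{equation}\label{fubini}
\int_\Omega|f|_{s,B(x,r)}^2\,d\tau(x)\le|f|_{s,B_0}^2\,\sup_{x'\in\bR^d}\tau(B(x',r)).
\end{equation}

\begin{lemma}\label{bumps}
If finitely many balls $B(x_i,q_i/2)$ are disjoint and $q_i\le\diam\Omega$, then for all real $b_i$,
\[
\Big\|\sum_ib_i\,\phi((\cdot-x_i)/q_i)\Big\|_{H^s}^2\lesssim\sum_ib_i^2q_i^{-2a}.
\]
\end{lemma}
\begin{proof}
For an integer $k\ge0$, the squared $H^k$ norm is $O(\sum_ib_i^2q_i^{d-2k})$, because the supports are disjoint. Interpolate the linear map $(b_i)\mapsto\sum_ib_i\phi((\cdot-x_i)/q_i)$ between two integers, and use $d-2s=-2a$.
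\end{proof}

\begin{lemma}\label{lipschitz}
There is a $c>0$ such that $\Omega\cap B(x,r)$ contains a ball of radius $cr$ whenever $x\in\cl$ and $0<r\le\diam\Omega$. There is also a field $v\in C_c^\infty(B_0;\bR^d)$ satisfying (\ref{inward}).
\end{lemma}
\begin{proof}
Cover $\cl$ by finitely many open sets $U_j\subseteq B_0$ such that (\ref{inward}) holds on $\cl\cap U_j$ with a constant vector $v_j$ in place of $v(x)$. One can take $v_j=0$ on an interior patch, and the inward vertical direction on a patch where $\partial\Omega$ is a Lipschitz graph. Choose non-negative $\eta_j\in C_c^\infty(U_j)$ with sum one on $\cl$, and let $v=\sum_j\eta_jv_j$. The point $x+t(v(x)+b)$ is reached from $x$ by the successive steps $t\eta_j(x)(v_j+b)$. For small $t$, each non-trivial step starts in $\cl\cap U_j$ and so ends in $\Omega$. This proves (\ref{inward}). The first statement follows by taking $t$ to be a small multiple of $r$.
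\end{proof}

The last statement collects standard properties of pseudodifferential operators \citep[Section 18.1]{hormander1985analysis}.

\begin{proposition}\label{psido}
Let $G$ be the kernel of a pseudodifferential operator $T$ of order $-2s$ on $\cX$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item $G$ is smooth off the diagonal.
\item $|(m',Tm)|\le C\|m\|_{H^{-s}}\|m'\|_{H^{-s}}$ for all $m,m'\in H^{-s}(\bR^d)$ supported in $\overline{B_0}$.
\item For $v\in C_c^\infty(B_0;\bR^d)$, the distribution $(v(x)\cdot\nabla_x+v(x')\cdot\nabla_{x'})G$ is the kernel of $[v\cdot\nabla,T]-T\circ(\dv v)$, which is again a pseudodifferential operator of order $-2s$.
\end{enumerate}
\end{proposition}

\end{document}
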